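# Certifying submodular function minimization by case distinctions: quasi-polynomial upper and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard proof that a set minimizes a submodular function is a convex combination of greedy vectors. Coullard asked for a certificate that avoids convex combinations, and McCormick asked whether Fujishige's combinatorial hull gives a short one. We study certificates that build modular lower bounds from greedy vectors by two rules. One is a case distinction on a single element, which extends the combinatorial hull rule from bases to arbitrary modular functions. The other is concatenation. With real coefficients, we show that $n^{O(\log n)}$ steps suffice for every submodular function on $n$ elements, and that the function $\min(|X|,n-|X|)$, $n$ even, needs $n^{\Omega(\log n/\log\log n)}$ steps. With integer coefficients it needs $2^{\Omega(\sqrt n)}$ steps. In particular, the combinatorial hull does not give polynomial-size certificates, with or without concatenation.

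## 1 Introduction

By a theorem of Edmonds [6], the minimum of a submodular function $f$ on $n$ elements is certified by a convex combination of at most $n$ greedy vectors. The combinatorial algorithms of Schrijver [16] and of Iwata, Fleischer, and Fujishige [10] maintain such a combination. Iwata [9] removed multiplication and division by simulating them, but the combination remains. It also appears in the recent algorithm of Ene and Nguyen [7].

Coullard [4] set out to find a certificate with no convex combinations, ideally one checkable in linear time. She decomposed minimizers into prime sets and concatenated vectors across the pieces, but could certify the pieces only by convex combinations. Fujishige [8] proposed a comparison rule, the *combinatorial hull*, as a substitute for averaging. Applied to one element after another, it reaches every base in exponentially many steps. McCormick [13] asked whether it admits a Carathéodory theorem, with the aim of minimizing submodular functions without linear algebra.

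Two elements show how the rule works. Let $f(\{a\})=f(\{b\})=1$ and $f(\emptyset)=f(\{a,b\})=0$. The greedy vectors are $(1,-1)$ and $(-1,1)$. The first is nonnegative on the sets that contain $a$, and the second is nonnegative on the sets that avoid $a$. So $f\ge0$, and nothing has been averaged.

We consider *derivations* that combine such case distinctions with concatenation, and in which the intermediate lower bounds may be arbitrary modular functions. Each step is checked with $O(n)$ additions, subtractions, comparisons, and function calls. We determine the worst-case length of a derivation up to a factor $O(\log\log n)$ in the exponent.

- Every submodular function has a certificate with $n^{O(\log n)}$ steps, whatever the size of its values (Theorem 5). The construction uses real coefficients, constant terms, and concatenation.
- For even $n$, the function $\min(|X|,n-|X|)$ needs $n^{\Omega(\log n/\log\log n)}$ steps, even to certify its minimum to within $n/100$ (Theorem 11).
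- If all coefficients must be integers, the same function needs $2^{\Omega(\sqrt n)}$ steps (Theorem 8).

Thus convex combinations can be eliminated at quasi-polynomial cost, but no algorithm that builds its certificate step by step from these rules runs in polynomial time. The lower bounds cover the combinatorial hull as a special case. They concern these rules, and do not exclude certificates of some other kind. We know of no earlier subexponential upper bound or superpolynomial lower bound for such derivations. Work on query complexity, such as [2, 11], counts only function calls and does not bound the length of the reasoning.

## 2 Definitions

Let $f$ be a submodular function on the subsets of $V$, with $|V|=n$ and $f(\emptyset)=0$. For disjoint $C,A\subseteq V$ with $A\ne\emptyset$, the *minor* $f_{C,A}$ is defined by
$$f_{C,A}(X):=f(C\cup X)-f(C),\qquad X\subseteq A.$$

A function $\ell$ is *modular* if $\ell(X)=\ell(\emptyset)+\sum_{v\in X}\ell_v$. We call the $\ell_v$ its *coefficients*, and identify vectors with modular functions having $\ell(\emptyset)=0$. The function $\chi_v$ is $1$ on sets containing $v$ and $0$ elsewhere. Inequalities between functions are pointwise. We write $t_+=\max(t,0)$.

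A *base* is a vector $x$ with $x(X)\le f(X)$ for all $X$ and $x(V)=f(V)$. The *greedy vector* of an ordering of $V$ is the vector that agrees with $f$ on all initial segments. It is a base. Edmonds' theorem [6] states that some base $x$ satisfies
$$\sum_v\min(x_v,0)=\min_X f(X).\tag{1}$$

### 2.1 Derivations

A *line* is a triple $(C,A,\ell)$, where $\ell$ is modular on the subsets of $A$. It asserts that $\ell\le f_{C,A}$. A *derivation* is a sequence of lines, each justified by one of the following rules.

1. **Greedy.** Write $(C,A,\ell)$, where $\ell$ is a greedy vector of $f_{C,A}$.
2. **Branching.** From $(C,A,g)$ and $(C,A,h)$ infer $(C,A,\ell)$, provided that for some $v\in A$ we have $\ell\le g$ on the sets containing $v$ and $\ell\le h$ on the sets avoiding $v$.
3. **Concatenation.** From $(C,E,g)$ and $(C\cup E,F,h)$ infer $(C,E\cup F,\ell)$, where $\ell(X)=g(X\cap E)+h(X\cap F)$.

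Every derived line is true. For concatenation, which is Proposition 23 of [4] in the case of bases, this follows from the submodular inequality
$$f_{C,E}(X\cap E)+f_{C\cup E,F}(X\cap F)\le f_{C,E\cup F}(X).$$

Branching is checked in linear time, because the minimum of a modular function $p$ over the sets containing $v$ is $p(\emptyset)+p_v+\sum_{u\ne v}\min(p_u,0)$, and similarly for the sets avoiding $v$. Taking $g=h$ lets us replace a function by any smaller one. We call this *weakening*.

When $C$ and $A$ are understood, we identify a line with its function. By default $C=\emptyset$ and $A=V$. A *certificate* that $S$ minimizes $f$ is a derivation of the constant function $f(S)$.

### 2.2 The combinatorial hull

Suppose the functions $g,\ell,h$ in a branching step are vectors with coordinate sum $f(V)$. The condition then reads
$$g_u\le\ell_u\le h_u\quad\text{for all }u\ne v.\tag{2}$$
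This is the combinatorial hull rule. Used alone, it fails for a simple reason.

**Proposition 1** *Let $f$ be the cut function of a perfect matching on $V$. To obtain the base $0$ from greedy vectors by the combinatorial hull rule alone, all $2^{n/2}$ greedy vectors are needed.*

PROOF. Let $W$ contain one end of each edge. The two coordinates of a base on an edge sum to zero. So the bases form the cube $[-1,1]^W$, and the greedy vectors are its vertices. By (2), the vectors $g,\ell,h$ agree on every edge not containing $v$, and $\ell$ lies on the segment from $g$ to $h$.

Fix a vertex $w$. The function $\prod_{u\in W}(1+w_ux_u)$ is affine on each such segment and vanishes at all other vertices. Hence it vanishes at every base obtained without $w$. At $0$ it equals $1$. □

Concatenation disposes of this example in $O(n)$ steps. From now on all three rules are allowed.

## 3 Constructing Derivations

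### 3.1 Richer case distinctions

**Lemma 2** *Let $\ell$ be modular, and consider a decision tree that tests elements for membership in $X$. Suppose that for each leaf, some line already derived is at least $\ell$ on all sets reaching that leaf. Then $\ell$ can be derived with one further line per node.*

PROOF. Assign to each node the modular function $\ell(X)-M\,d(X)$, where $d(X)$ counts the answers on the path to the node with which $X$ disagrees. For large $M$, the functions at the leaves follow by weakening. Each other function follows from its two children by branching. □

The next lemma simulates the disjunction "$p\le0$ or $p\ge1$" for an integer-valued modular function $p$. This is a split in the sense of Cook, Kannan, and Schrijver [3]. We cut $p$ into two halves and test them alternately, with thresholds chosen so that each reversal of direction yields one of the two desired inequalities.

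**Lemma 3** *Let $p$ be an integer-valued modular function with $\sum_v|p_v|\le2^k$. Let $\ell$ be modular, $d>0$, and $0<\varepsilon\le1/2$. Then $\ell-\varepsilon d$ can be derived from $\ell-dp$ and $\ell+d(p-1)$ in $(2^k/\varepsilon)^{O(k)}$ branching steps.*

PROOF. Branching is preserved by adding a common modular function and by positive scaling. So assume $\ell=0$ and $d=1$. If $p\le0$ everywhere or $p\ge1$ everywhere, weakening suffices. Otherwise $|p|\le m$ and $|p-1|\le m$, where $m=2^k$. If $k=0$, then $p$ is $\chi_v$ or $1-\chi_v$, and one step suffices.

For $k\ge1$, write $p=p'+p''$, where both summands are integer-valued and modular, their coefficient vectors have $\ell_1$-norm at most $m/2$, and $p'(\emptyset)=0$. For integers $i$, put
$$q_{2i}=p'-i+1,\qquad q_{2i+1}=1-i-p''.$$
Then
$$q_j-1-q_{j+1}=\begin{cases}p-1&j\text{ even},\\-p&j\text{ odd},\end{cases}\tag{3}$$
and $q_{2m}\le0$, $q_{-2m}\ge1$. Define $P_j$ for all integers $j$ by $P_0=0$ and $P_{j+1}=P_j+q_j-1$. For $|j|\le2m$ we have $|q_j-1|\le3m$, and so $|P_j|\le6m^2$.

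Let $D=\lceil14m^2/\varepsilon\rceil$. To a *state* $(j,\alpha,\beta)$, with $|j|\le2m$ and integers $\alpha,\beta\ge0$, attach the function
$$L=-\varepsilon+\frac1D\Big[P_j+\alpha(p-1)-\beta p+\frac\varepsilon4(j+2\alpha+2\beta)\Big].$$
The *right successor* of the state is $(j+1,\alpha,\beta)$. The *left successor* is $(j-1,\alpha+1,\beta)$ if $j$ is odd, and $(j-1,\alpha,\beta+1)$ if $j$ is even. By (3), their functions are
$$L+\frac{q_j-1+\varepsilon/4}{D}\qquad\text{and}\qquad L+\frac{-q_j+\varepsilon/4}{D}.$$
Induction, applied to $q_j$ with error $\varepsilon/4$, derives $L$ from these two. If $j=2m$, then $L$ is a weakening of the left successor alone. If $j=-2m$, it is a weakening of the right successor alone. Every move increases $j+2\alpha+2\beta$ by one, so there is no circularity.

Start at $(0,0,0)$, whose function is $-\varepsilon$. Put $\mu=\min(\alpha,\beta)$, and stop when $|\alpha-\beta|=D$ or $\mu=4mD$. Since $\alpha+\beta\le2\mu+D$, every state reached satisfies
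$$L\le\frac1D\big[-(1-\varepsilon)\mu+(\alpha-\mu)(p-1)-(\beta-\mu)p\big].$$
If $\alpha-\beta=D$, this gives $L\le p-1$. If $\beta-\alpha=D$, it gives $L\le-p$. If $\mu=4mD$, it gives $L\le-2m+m\le-p$. So all stopping states follow from the premises by weakening.

There are $O(m^2D^2)$ states. The number of steps therefore satisfies $s(k,\varepsilon)\le(2^k/\varepsilon)^{O(1)}s(k-1,\varepsilon/4)$, which gives the bound. □

### 3.2 Approximate averages

**Lemma 4** *Let $g_1,\dots,g_k$ be modular functions on $n$ elements with $|g_i|\le R$, and let $\bar g$ be a convex combination of them. Let $0<\varepsilon\le1/2$ and $M=nk/\varepsilon$. Then $\bar g-\varepsilon R$ can be derived from the $g_i$ in $M^{O(\log M)}$ steps.*

PROOF. Assume $R>0$, and choose $t$ with $2k/\varepsilon\le2^t<4k/\varepsilon$. Round the weights to multiples of $2^{-t}$ that sum to one. This changes $\bar g$ by at most $\varepsilon R/2$. The rounded combination is computed by a binary tree of midpoints of depth $t$. It suffices to derive each midpoint with loss $(n+2)d$, where $d=\varepsilon R/(2t(n+2))$.

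Let $g,h$ be the two functions to be averaged, and put $q=(g-h)/2$. Both have suffered the same loss so far, so $|q|\le R$ and $\sum_v|q_v|\le2R$. Round the coefficients and the constant term of $q/d$ to integers. The result $p$ satisfies $|q-dp|\le(n+1)d$ and $\sum_v|p_v|\le M^{O(1)}$. For $\ell=(g+h)/2-(n+1)d$ we have
$$\ell+d(p-1)\le g,\qquad \ell-dp\le h.$$
Lemma 3 and weakening give $\ell-d$. □

### 3.3 Exact derivations

To remove the error, we use the digraph of implications between elements, as in [10], at every scale of $f$. We recurse on its strong components.

**Theorem 5** *Let $f$ be a real-valued submodular function on $n\ge2$ elements with $f(\emptyset)=0$. Every modular function $\ell\le f$ has a derivation with $n^{O(\log n)}$ lines. In particular, every minimizer has a certificate of this length.*

PROOF. Let $S(n)$ be the number of lines needed for ground sets of size at most $n$. Then $S(1)\le2$. A derivation for a minor $f_{C,A}$ becomes one for $f$ on adding $C$ to the first entry of each line. We show that
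$$S(n)\le(n^4+2)\,S(\lfloor n/2\rfloor)+n^{O(\log n)},\tag{4}$$
which implies the theorem.

Applying (1) to $f-\ell+\ell(\emptyset)$ shows that $\ell$ is a weakening of some base. Subtracting this base from $f$, and its restrictions from all lines, preserves the rules. So we may assume that $f\ge0$, that $f(V)=0$, and that our goal is the function $0$.

For $u\ne v$, let $Q_{uv}$ be the family of sets containing $u$ and avoiding $v$. Let $c(u,v)$ be the minimum of $f$ on $Q_{uv}$. For $\tau\ge0$, let $G_\tau$ be the digraph with an arc $(u,v)$ whenever $c(u,v)>\tau$. It is transitive, because $Q_{uw}\subseteq Q_{uv}\cup Q_{vw}$.

Call a set *closed* in $G_\tau$ if no arc leaves it. The successive differences in a maximal chain of closed sets are the strong components. Also,
$$f(Z)\le n^2\tau\quad\text{for every closed set }Z.\tag{5}$$
To see this for $\emptyset\ne Z\ne V$, choose $X_{uv}\in Q_{uv}$ with $f(X_{uv})\le\tau$ for each $u\in Z$ and $v\notin Z$. Then $Z=\bigcup_u\bigcap_vX_{uv}$, and a nonnegative submodular function is subadditive under both unions and intersections.

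Among $0$ and the numbers $c(u,v)$, let $\tau_0$ be the least value for which all strong components of $G_{\tau_0}$ have at most $n/2$ elements. If $\tau_0=0$, then by (5) $f$ vanishes on a maximal chain of closed sets. We derive $0$ on each of the corresponding minors and concatenate. So assume $\tau_0>0$, and put $\delta=n^{-2}$.

**Claim.** *Suppose $\tau=c(u,v)\ge\tau_0$ is the $k$th largest of the distinct values of $c$. Then we can derive $\tau(\chi_u-\chi_v)-k\delta\tau$. This function equals $(1-k\delta)\tau\ge0$ on $Q_{uv}$.*

We treat the pairs in decreasing order of $c$. Put $y=\tau(\chi_u-\chi_v)$, so that $y\le f$, and put $R=3n^3\tau$.

Take a maximal chain of closed sets of $G_\tau$. By (5), each minor between consecutive sets has minimum at least $-n^2\tau$, and has value at most $n^2\tau$ on its ground set. By (1), it has a base of $\ell_1$-norm at most $3n^2\tau$. Concatenating these bases gives a vector $g$ that agrees with $f$ on the chain and has $\|g\|_1\le R$. Deriving $g$ takes at most $n$ recursive calls, each on at most $n/2$ elements. Fix one such $g$ for each chain.

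Consider any probability distribution on closed sets, with vector of marginals $\pi$. The level sets $\{w:\pi_w>t\}$ are closed and lie in a maximal chain. The vector $g$ of that chain satisfies
$$\langle g,\pi\rangle=\int_0^1f(\{w:\pi_w>t\})\,dt\ge\langle y,\pi\rangle .$$
By the minimax theorem, some convex combination $\bar g$ of the vectors $g$ is at least $y$ on every closed set. By Carathéodory's theorem it involves at most $n$ of them. We derive those.

The vector $y-\bar g$ sums to zero and is nonpositive on closed sets. It is therefore the net outflow of a nonnegative flow in $G_\tau$. Decompose the flow into paths and use transitivity. This gives
$$y=\bar g+\sum_{(a,b)}\lambda_{ab}(\chi_a-\chi_b),\qquad\lambda_{ab}\ge0,\qquad\sum\lambda_{ab}\le R,\tag{6}$$
with sums over the arcs of $G_\tau$.

We now derive $y-\beta$ for decreasing constants $\beta$. The case $\beta=2R$ is a weakening of any $g$. Suppose we have $y-\beta$ with $\beta>k\delta\tau$. Put
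$$\mu=\delta\tau/R,\qquad\beta'=\max(k\delta\tau,\ \beta-\mu\delta\tau/2).$$
Lemma 4 derives $(1-\mu)(y-\beta)+\mu\bar g-\mu\delta\tau/2$ in $n^{O(\log n)}$ steps. By (6) and $\beta\ge\delta\tau$, this weakens to
$$y-\beta'-\mu\sum\lambda_{ab}(\chi_a-\chi_b).$$

Delete the terms of the sum one at a time. Deleting the term for $(a,b)$ does not increase the function outside $Q_{ab}$. Every intermediate function is at most
$$\tau-k\delta\tau+\mu R=(1-(k-1)\delta)\tau.$$
Since $c(a,b)>\tau$, the line already derived for $(a,b)$ is at least this large on $Q_{ab}$. So Lemma 2 justifies each deletion in $O(1)$ steps, and we obtain $y-\beta'$. After $n^{O(1)}$ rounds we reach $\beta=k\delta\tau$. This proves the claim.

By the minimality of $\tau_0$ and transitivity, there is a set $K$ with $|K|>n/2$ and $c(u,v)\ge\tau_0$ for all distinct $u,v\in K$. Consider the decision tree that tests the elements of $K$ in turn, and stops as soon as two answers differ. The claim supplies a line that is nonnegative at each leaf where two answers differ. Two other leaves remain.

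- For $K\subseteq X$, concatenate a greedy vector of $f_{\emptyset,K}$ with the line $(K,V\setminus K,-f(K))$.
- For $K\cap X=\emptyset$, concatenate the line $(\emptyset,V\setminus K,0)$ with a greedy vector of $f_{V\setminus K,K}$.

The two lines on $V\setminus K$ are true, and we derive them recursively. (If $K=V$, the greedy vector alone suffices.) In both cases the result is zero on the leaf. Lemma 2 now derives $0$. There were at most $n^4+2$ recursive calls, which proves (4). □

## 4 Lower Bounds

Throughout this section $n$ is even and $f(X)=\min(|X|,n-|X|)$. Its minimum is $0$, and its greedy vectors are the vectors in $\{-1,1\}^V$ with sum zero. As is common in proof complexity [14], we read a derivation backwards and choose an answer at each case distinction.

### 4.1 Programs

A *program* is a finite acyclic digraph with a start node, in which each node has a *label* in $\mathbf R^V$. Each node that is not a sink has an associated element $j$ and two outgoing arcs, marked $+1$ and $-1$. The two arcs may have the same head. Along them, only coordinate $j$ of the label may change.

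The *gain* of an arc is its mark times the change in coordinate $j$. A *run* is a path from the start node to a sink. Its gain is the sum of the gains of its arcs, and its *displacement* is its last label minus its first.

**Lemma 6** *Let $P$ be a program with start label $x^0$. Let $J\subseteq V$, $a>0$, and $\sigma\in\{-1,1\}^{V\setminus J}$. There is a program $\tilde P$ on the same nodes, with labels*
$$\tilde x_j=\max\big(-1,\min(1,(x_j-x^0_j)/a)\big)\quad(j\in J),\qquad\tilde x_j=0\quad(j\notin J),$$
*that has the following property. For each run of $\tilde P$ with gain $\tilde\gamma$, there is a run of $P$ through the same nodes whose displacement $\Delta$ and gain $\gamma$ satisfy*
$$\gamma\le a\tilde\gamma+\sum_{j\notin J}\sigma_j\Delta_j+\sum_{j\in J}(|\Delta_j|-a)_+.$$

PROOF. At a node with element $j\notin J$, prescribe the mark $\sigma_j$. At a node with element $j\in J$ and $|x_j-x^0_j|>a$, prescribe the sign of $x_j-x^0_j$. To form $\tilde P$, redirect both arcs of each such node to the head of the prescribed arc. Given a run of $\tilde P$, follow it in $P$, using the prescribed mark wherever there is one.

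The arcs with $j\notin J$ contribute $\sum_{j\notin J}\sigma_j\Delta_j$. For $j\in J$, write $x_j-x^0_j=a\tilde x_j+e_j$. Consider an arc with mark $s$ in $P$, and let primes denote values at its head. At its tail $se_j=|e_j|$, so $s(e'_j-e_j)\le|e'_j|-|e_j|$. These bounds telescope to $(|\Delta_j|-a)_+$.

If the mark was not prescribed, then $s(\tilde x'_j-\tilde x_j)$ is the gain in $\tilde P$. If it was prescribed, then $\tilde x_j=s$. Hence $s(\tilde x'_j-\tilde x_j)=-|\tilde x'_j-\tilde x_j|$, which is at most the gain in $\tilde P$. □

**Lemma 7** *Suppose some constant that is at least $-n/100$ has a derivation with $s$ lines. Then there is a program with at most $4ns$ nodes, labels in $[-1,1]^V$, start label $0$, and sink labels in $\{-1,1\}^V$, in which every run has gain at least $-n/50$. If the derivation has integer coefficients, the labels are integral.*

PROOF. We first remove concatenation. Call a line $(C,A,\ell)$ *central* if $|C|<n/2<|C\cup A|$, and extend it to $V$ by
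$$\hat\ell(X)=|X\cap C|+\ell(X\cap A)-|X\setminus(C\cup A)|.$$
This takes greedy vectors to greedy vectors and preserves branching.

Suppose a central line $\ell$ is the concatenation of $(C,E,g)$ and $(C\cup E,F,h)$. If $|C\cup E|\le n/2$, then $g(Y)\le f_{C,E}(Y)=|Y|$. If $|C\cup E|\ge n/2$, then likewise $h(Y)\le-|Y|$. So $\hat\ell$ is a weakening of $\hat h$, of $\hat g$, or of a greedy vector, according as $|C\cup E|$ is less than, greater than, or equal to $n/2$. We obtain a derivation on $V$ with at most $2s$ lines and no concatenation.

Make each line $\ell$ a node, labeled by its coefficient vector $x$. The last line is the start node, and the greedy lines are the sinks. Encoding $X$ by its sign vector $\sigma$, we have
$$2\ell(X)=c_\ell+\langle x,\sigma\rangle,\qquad c_\ell=\ell(\emptyset)+\ell(V).$$
Suppose $\ell$ is inferred by branching on $v$. Let $g$ be the premise for the case $\sigma_v=\epsilon$, and let $\Delta$ be the label of $g$ minus that of $\ell$. The branching condition says
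$$c_\ell-c_g\le\epsilon\Delta_v-\sum_{u\ne v}|\Delta_u|.$$
Join $\ell$ to $g$ by a path that changes one coordinate at a time. Its first arc changes $v$ and has mark $\epsilon$. At each later node of the path, both arcs lead to the next node. However this path is traversed, its gain is at least $c_\ell-c_g$.

Greedy lines have $c_\ell=0$, so every run has gain at least $-n/50$. Finally, apply Lemma 6 with $J=V$ and $a=1$ to bring all labels into $[-1,1]^V$. □

From now on $N\ge\max(n,3)$ bounds the number of nodes, $\Lambda=\ln(2N)$, and $\mathcal X\subseteq[-1,1]^V$ is the set of labels. We use two tools.

The first is the exponential weights potential (see [12]). For $\Theta>0$, let
$$\Phi(x)=\Theta\ln\sum_{w\in\mathcal X}\exp\big(\langle\operatorname{sgn}w,x\rangle/\Theta\big),\qquad\Psi_0(x)=\frac{\|x\|_2^2}{16}-\frac{\Phi(x)}4 .$$
We have $\Phi(x)\ge\|x\|_1$ on $\mathcal X$, $\Phi(0)\le\Theta\Lambda$, and $\|\nabla\Phi\|_\infty\le1$. The second derivative of $\Phi$ in a direction $\Delta$ is a variance divided by $\Theta$, and is at most $\|\Delta\|_1^2/\Theta$. So for $x\in\mathcal X$ we have $\|\nabla\Psi_0(x)\|_\infty\le3/8$ and
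$$\Psi_0(x)-\Psi_0(0)\le\frac{\Theta\Lambda}4-\frac3{16}\|x\|_1,\tag{7}$$
$$\Psi_0(x+\Delta)-\Psi_0(x)\ge\langle\nabla\Psi_0(x),\Delta\rangle+\frac{\|\Delta\|_2^2}{16}-\frac{\|\Delta\|_1^2}{8\Theta}.\tag{8}$$

The second is Hoeffding's inequality. If the $Y_j$ are independent and $|Y_j|\le|\Delta_j|$, then
$$\sum_jY_j\le\mathbf E\sum_jY_j+\sqrt{2\Lambda}\,\|\Delta\|_2\tag{9}$$
fails with probability at most $1/(2N)$. So for fixed $x$, one outcome satisfies (9) for all $\Delta\in\mathcal X-x$ simultaneously.

### 4.2 Integer coefficients

**Theorem 8** *Let $n$ be even and $f(X)=\min(|X|,n-|X|)$. If a derivation has only integer coefficients and ends in a constant that is at least $-n/100$, then it has $2^{\Omega(\sqrt n)}$ lines.*

PROOF. Take the program of Lemma 7, with $N=4ns$, and let $\Theta=4(2048\Lambda+4)$. We build a run in phases.

Suppose a phase starts at label $x$. Choose independent signs $\sigma_j$ with mean vector $\nabla\Psi_0(x)$, and fix an outcome for which (9) holds with $Y_j=\sigma_j\Delta_j$ for all $\Delta\in\mathcal X-x$. At each node with element $j$, take the arc marked $\sigma_j$. Stop at a sink, or as soon as the displacement in this phase has $\|\Delta\|_2^2\ge2048\Lambda$.

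By integrality, $\|\Delta\|_1\le\|\Delta\|_2^2\le2048\Lambda+4$. Hence $\|\Delta\|_1^2/(8\Theta)\le\|\Delta\|_2^2/32$. By (8) and (9), the gain of the phase is
$$\langle\sigma,\Delta\rangle\le\Psi_0(x+\Delta)-\Psi_0(x)+\Big(\sqrt{2\Lambda}\,\|\Delta\|_2-\frac{\|\Delta\|_2^2}{32}\Big).$$
The term in parentheses is at most $16\Lambda$, and it is nonpositive in every phase but the last. Summing over the phases and using (7), we get $-n/50\le O(\Lambda^2)-3n/16$. So $\Lambda=\Omega(\sqrt n)$. □

With real coefficients this argument fails, because a phase may move very many coordinates by tiny amounts. We will charge for such moves by running a rescaled copy of the strategy on a random set of coordinates. By Lemma 6, this costs us whenever one of those coordinates moves too far. The next lemma provides a potential that pays this cost.

### 4.3 A convex potential with corners at all labels

The construction is a penalized form of the equal-mass power diagram of Aurenhammer, Hoffmann, and Aronov [1]. Its last step is a determinant argument of the kind used for outlier removal by Dunagan and Vempala [5].

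**Lemma 9** *Let $r$ be an integer with $1\le r\le N$, and let $1/N\le a\le1$. For each $x\in\mathcal X$ there are a number $\varphi(x)$, a vector $g_x\in[-1,1]^V$, and a set $U_x\subseteq V$, with*
$$\|g_x\|_2^2=O(r\Lambda),\qquad|V\setminus U_x|=O(r\Lambda^2),$$
*such that the following hold for all $x,x'\in\mathcal X$. Here $\Delta=x'-x$ and $D=\varphi(x')-\varphi(x)-\langle g_x,\Delta\rangle$.*

1. *$D\ge0$.*
2. *If $\sum_{j\in U_x}\min(|\Delta_j|,a)\le ra$, then $\sum_{j\in U_x}(|\Delta_j|-a)_+\le ra/100+3D$.*

PROOF. Let $\lambda=25\sqrt r$, and let $\xi$ be $\lambda$ times a standard Gaussian vector in $\mathbf R^V$. Over all $y_x\in\mathbf R^V$ and $\psi_x\in\mathbf R$, minimize the convex function
$$\mathbf E\max_{x\in\mathcal X}\big(\langle\xi,y_x\rangle-\psi_x\big)+\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\big(\psi_x+\|x-y_x\|_1\big).$$
A common shift of the $\psi_x$ changes nothing, so we may take $\sum\psi_x=0$. The expectation is at least $\max_x(-\psi_x)$. The function is then coercive, and the minimum is attained.

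A subgradient of the expectation of a convex function, when that expectation is finite everywhere, is the expectation of a measurable choice of subgradients [15]. So at the minimum there is a random label $\nu$, jointly distributed with $\xi$, with three properties:

- $\nu$ attains the inner maximum almost surely;
- $\nu$ is uniform on $\mathcal X$;
- $g_x:=\mathbf E[\xi\mid\nu=x]$ is a subgradient of $\|\cdot\|_1$ at $x-y_x$.

In particular $g_x\in[-1,1]^V$ and $\langle g_x,x-y_x\rangle=\|x-y_x\|_1$. For a unit vector $w$ and $t>0$, Jensen's inequality gives
$$\exp(t\langle g_x,w\rangle/\lambda)\le N\,\mathbf E\exp(t\langle\xi,w\rangle/\lambda)=Ne^{t^2/2}.$$
Hence $\|g_x\|_2^2\le2\lambda^2\Lambda$. Define $\varphi(x)=\psi_x+\|x-y_x\|_1$.

Fix $x$ and write $g=g_x$. For $x'\in\mathcal X$, put
$$v=y_{x'}-y_x,\qquad z=x'-y_{x'},\qquad b=\psi_{x'}-\psi_x-\langle g,v\rangle.$$
Given $\nu=x$, the variable $\langle\xi-g,v\rangle$ has mean zero and is at most $b$. Therefore
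$$b\ge0,\qquad\mathbf E\big[\,|\langle\xi-g,v\rangle|\ \big|\ \nu=x\big]\le2b.\tag{10}$$
Expanding the definition of $D$ gives
$$D=b+\|z\|_1-\langle g,z\rangle,\tag{11}$$
and item 1 follows.

Next we find a subspace $L$ of dimension at most $\Lambda$ with $\operatorname{dist}(v,L)\le b/\sqrt r$ for every $x'$, in Euclidean distance. Start with $L=0$, and add violating vectors $v_1,\dots,v_d$ one at a time for as long as possible. Let $\delta_i>0$ be the distance from $v_i$ to the span of its predecessors, and let $\zeta_i=\langle\xi-g,v_i\rangle/(\lambda\delta_i)$.

By (10), the conditional mean of $|\zeta_i|$ is at most $2/25$. By Markov's inequality, the event $\|\zeta\|_1\le4d/25$ has conditional probability at least $1/2$, and thus probability at least $1/(2N)$. On the other hand, $\zeta$ is a translate of the image of a standard Gaussian vector under a triangular matrix with unit diagonal. Its density is therefore at most $(2\pi)^{-d/2}$. The $\ell_1$-ball in question has volume $(8d/25)^d/d!\le(8e/25)^d$. Hence
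$$\frac1{2N}\le\Big(\frac{8e}{25\sqrt{2\pi}}\Big)^d\le e^{-d},$$
and $d\le\Lambda$.

Let $U_0=\{j:|g_j|<1/2\}$. Then $|V\setminus U_0|=O(r\Lambda)$, and $x=y_x$ on $U_0$. For the rest of the proof, restrict all vectors and the subspace $L$ to $U_0$. By (11), $\|z\|_1\le2(D-b)$. Since $\Delta=v+z$, we can write
$$\Delta=u+w+z,\qquad u\in L,\qquad\sqrt r\,\|w\|_2+\|z\|_1\le2D.\tag{12}$$

For $U\subseteq U_0$, consider the quadratic form $Q_U(u)=\|u_U\|_2^2+N^{-6}\|u\|_2^2$ on $L$. Start with $U=U_0$. As long as some $u\in L$ and some $E\subseteq U$ with $|E|\le2r$ satisfy
$$\|u_E\|_2^2>200^{-2}\,Q_{U\setminus E}(u),$$
remove $E$ from $U$. Each removal divides the determinant of $Q_U$ by at least $1+200^{-2}$. The determinant stays between $N^{-6\Lambda}$ and $2^\Lambda$, so there are $O(\Lambda^2)$ removals. Let $U_x$ be the final set $U$. It satisfies the required size bound.

Now assume the hypothesis of item 2. The set $E_1=\{j\in U:|\Delta_j|>a\}$ has at most $r$ elements. Form $E$ by adding to $E_1$ the $r$ coordinates of $U$ where $|z_j|$ is largest, or all of $U$ if $|U|<r$. On $U\setminus E$, the Euclidean norm of $\Delta$ is at most $a\sqrt r$, and that of $z$ is at most $\|z\|_1/\sqrt r$. By (12),
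$$\sqrt r\,\|u_{U\setminus E}\|_2\le ra+2D.$$
Also $\|u\|_2\le2\sqrt N+2D$, so $\sqrt r\,N^{-3}\|u\|_2\le ra+2D$. Since no further removal was possible, $\sqrt r\,\|u_E\|_2\le(2ra+4D)/200$. Therefore
$$\sum_{j\in E_1}|\Delta_j|\le\sqrt r\,\|u_E\|_2+\sqrt r\,\|w\|_2+\|z\|_1\le\frac{ra}{100}+3D.\qquad\square$$

### 4.4 Real coefficients

With $V$ and $N$ fixed, let $H(T,\eta)$ be the following statement.

> Every program with at most $N$ nodes, labels in $[-1,1]^V$, and start label $0$ has a run with gain at most $T-\|x\|_1/8+\eta t$, where $x$ is the last label of the run and $t$ is its number of arcs.

An arc that changes a coordinate by $\theta$ has gain at most $|\theta|\le4-|\theta|$. So $H(T,4)$ holds for every $T\ge0$. The next lemma reduces $\eta$ by a large factor while increasing $T$ by a small one.

**Lemma 10** *There is an absolute constant $c_0\ge1$ such that, if $T\ge\Lambda$ and $\lceil12000\,T\rceil\le N$, then $H(T,\eta)$ implies $H(c_0T\Lambda^3,\ \eta\Lambda/T)$.*

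PROOF. Take a program as in the statement $H$. Put
$$r=\lceil12000\,T\rceil,\qquad a=\Lambda/T,\qquad\rho=1/24,$$
and apply Lemma 9. Choose $\Theta=O(r\Lambda^2)$ with $\Theta\ge600r$ and $\Theta\ge8(|V\setminus U_x|+r)$ for all $x$. Define
$$\Psi(x)=\Psi_0(x)+\varphi(x)/8,\qquad G_x=\nabla\Psi_0(x)+g_x/8\in[-1/2,1/2]^V.$$

Again we build a run in phases. Suppose a phase starts at a node with label $x$. Write $U=U_x$ and $G=G_x$, and for $\Delta\in\mathcal X-x$ put
$$m(\Delta)=\sum_{j\in U}\min(|\Delta_j|,a),\qquad m^+(\Delta)=\sum_{j\in U}(|\Delta_j|-a)_+.$$

Make the following choices independently for each coordinate. Put $j\in U$ into a set $J$ with probability $\rho$. If it is not put into $J$, give it a sign $\sigma_j$ with mean $G_j/(1-\rho)$. Give each $j\notin U$ a sign with mean $G_j$. Let
$$Y_j=\begin{cases}\sigma_j\Delta_j&j\notin J,\\(|\Delta_j|-a)_+-\min(|\Delta_j|,a)/8&j\in J.\end{cases}$$
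We have $\sqrt{2\Lambda}\,\|\Delta\|_2\le\|\Delta\|_2^2/32+16\Lambda$. So by (9) we can fix $J$ and $\sigma$ such that, for all $\Delta\in\mathcal X-x$,
$$\sum_jY_j\le\langle G,\Delta\rangle+\rho\Big(m^+(\Delta)-\frac{m(\Delta)}8\Big)+\frac{\|\Delta\|_2^2}{32}+16\Lambda.\tag{13}$$

Start the program at the current node, and turn every node with $m(\Delta)\ge ra/2$ into a sink. Apply Lemma 6 with $J,a,\sigma$, and apply $H(T,\eta)$ to the resulting program. We get a path, with $t$ arcs and displacement $\Delta$, whose gain $\gamma$ satisfies
$$\gamma\le\sum_jY_j+aT+a\eta t.\tag{14}$$
This path is the phase. One arc changes $m$ by at most $a$, so $m(\Delta)\le ra$.

By Lemma 9, $\rho\,m^+(\Delta)\le\rho ra/100+D/8$. At most $r$ coordinates in $U$ have $|\Delta_j|>a$, so
$$\|\Delta\|_1\le\sqrt{|V\setminus U|+r}\;\|\Delta\|_2+ra.$$
By the choice of $\Theta$, this gives $\|\Delta\|_1^2/(8\Theta)\le\|\Delta\|_2^2/32+\rho ra/100$. Inequality (8) now yields
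$$\Psi(x+\Delta)-\Psi(x)\ge\langle G,\Delta\rangle+\frac{\|\Delta\|_2^2}{32}+\frac D8-\frac{\rho ra}{100}.$$
Combining these bounds with (13), (14), and $aT=\Lambda$, we obtain
$$\gamma\le\Psi(x+\Delta)-\Psi(x)+a\eta t+\Big[\rho\Big(\frac{ra}{50}-\frac{m(\Delta)}8\Big)+17\Lambda\Big].$$

Repeat until a sink of the original program is reached. In every phase but the last, $m(\Delta)\ge ra/2$. The bracket is then at most $-ra/600+17\Lambda$, which is negative because $ra\ge12000\Lambda$. In the last phase the bracket is at most $r$.

Let $x$ now denote the last label of the whole run, and $t$ its number of arcs. Its gain is at most $\Psi(x)-\Psi(0)+r+a\eta t$. By item 1 of Lemma 9,
$$\varphi(x)-\varphi(0)\le\langle g_x,x\rangle\le\tfrac12\|g_x\|_2^2+\tfrac12\|x\|_1.$$
With (7), this gives $\Psi(x)-\Psi(0)\le O(r\Lambda^3)-\|x\|_1/8$, as required. □

**Theorem 11** *Let $n$ be even and $f(X)=\min(|X|,n-|X|)$. Every derivation, with arbitrary real coefficients, that ends in a constant at least $-n/100$ has $n^{\Omega(\log n/\log\log n)}$ lines.*

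PROOF. Let $n$ be large, and take the program of Lemma 7 with $N=4ns$. We may assume $\Lambda\le\ln^2n$, since otherwise we are done. Then $c_0\Lambda^3\le\ln^7n$.

Starting from $H(\sqrt n,4)$, apply Lemma 10 a total of $k=\lfloor\ln n/(20\ln\ln n)\rfloor$ times. Throughout we have
$$\sqrt n\le T\le\sqrt n\,(\ln^7n)^k\le n^{0.85},$$
so the hypotheses of the lemma hold. We arrive at $H(n^{0.85},\eta)$ with $\eta\le4(\Lambda/\sqrt n)^k\le n^{-k/3}$.

Every run has fewer than $N$ arcs, ends at a label of $\ell_1$-norm $n$, and has gain at least $-n/50$. Hence
$$-n/50\le n^{0.85}-n/8+\eta N.$$
It follows that $\eta N\ge1$, and so $4ns\ge n^{k/3}$. □

## 5 Conclusions

Three questions remain.

Can the factor $\log\log n$ between Theorems 5 and 11 be removed? In the lower bound it comes from the factor $\Lambda^3$ in Lemma 10.

Theorem 5 uses intermediate functions that are not bases. Do quasi-polynomial derivations exist when every line must be a base of its minor? Proposition 1 shows that concatenation would then be essential.

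Suppose branching on the size of $X\cap A$, for any set $A$, is allowed as a single step. Such a step can be checked by sorting, and our lower bounds do not cover it. Does this rule give certificates of polynomial length?

## References

[1] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica* **20** (1998) 61–76.

[2] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. Improved lower bounds for submodular function minimization. *Proceedings of FOCS* (2022). arXiv:2207.04342.

[3] W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Math. Programming* **47** (1990) 155–174.

[4] C. Coullard. The structure of optimal solutions to the submodular function minimization problem. Report, Northwestern University (2003).

[5] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* **68** (2004) 335–373.

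[6] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and their Applications*, Gordon and Breach (1970) 69–87.

[7] A. Ene and H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403 (2026).

[8] S. Fujishige. Submodular function minimization and related topics. *Optimization Methods and Software* **18** (2003) 167–180.

[9] S. Iwata. A fully combinatorial algorithm for submodular function minimization. *J. Combin. Theory Ser. B* **84** (2002) 203–212.

[10] S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *J. ACM* **48** (2001) 761–777.

[11] T. Lee. Finding and certifying weighted minimum cuts with cut queries. arXiv:2611.03107 (2026).

[12] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation* **108** (1994) 212–261.

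[13] S. T. McCormick. A Carathéodory result for combinatorial hull? Talk, Fields Institute (July 2013). See also Algorithms for submodular function minimization, lectures at the Cargèse Workshop on Combinatorial Optimization (2013).

[14] P. Pudlák. Proofs as games. *Amer. Math. Monthly* **107** (2000) 541–550.

[15] R. T. Rockafellar and R. J.-B. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. *Stochastics* **7** (1982) 173–182.

[16] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B* **80** (2000) 346–355.
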